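# TO HELP OR TO HURT: THE PRICE OF MONOTONICITY IN OFFLINE-TO-ONLINE LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline-to-online learning rests on the expectation that more offline data make a learner better. Existing theory shows that regret *bounds* improve with data. We ask whether the same can be guaranteed for the regret itself, on every instance and whichever arms the extra samples come from. We resolve this question for stochastic $K$-armed bandits, up to logarithmic factors in the regret.

Any learner that attains the minimax rate for all allocations of offline data can be hurt by unbiased data, which multiply its regret by $\widetilde\Omega(K)$ on some instance. We give an algorithm, Certified-Value Matching (CVM), for which an extra offline sample never lowers the expected reward of any round. We then characterize the worst-case regret, as a function of the allocation, of learners whose regret may grow by at most a factor $h$. For $1\le h\le K$, the optimal price relative to the minimax rate is $\widetilde\Theta(\sqrt{K/h})$. It is only logarithmic if the order of the arms by coverage is known in advance. Finally, monotonicity forces a learner to keep playing arms that its data show to be inferior, which rules out the usual optimistic and pessimistic rules.

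## 1 Introduction

An online learner often has access to observations collected before deployment. In the multi-armed bandit model, these can warm-start an upper-confidence-bound (UCB) rule (Shivaswamy & Joachims, 2012; Cheung & Lyu, 2024) or select a safe arm through a lower-confidence-bound (LCB) rule (Xiao et al., 2021). The algorithms OTO (Sentenac et al., 2025) and COPB (Anonymous, 2026) combine the two through an exploration budget.

Anonymous (2026) observes that both the regret bound and the measured regret of OTO can grow with the offline sample size. That paper argues that additional data ought to help, and proves bounds for COPB whose terms decrease with the sample counts. A decreasing upper bound, however, does not determine whether a given learner on a given instance benefits from a larger dataset. This leaves a basic question: *can a learner guarantee that more offline data never hurt, and what does the guarantee cost?*

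Monotone learners are known in classification, where the dataset grows along a single sequence (Bousquet et al., 2022). Two new difficulties arise here. First, offline datasets are only partially ordered. A learner with data on arms 1 and 2 must do as well as it would with either part alone, although it may be unable to tell which arm is better. Second, offline data change the learner's actions, so more offline samples of one arm can lead to fewer online samples of another.

Our approach starts from the fact that the best lower confidence bound found so far can only rise as data are added. CVM mixes each discarded arm with a better arm so that the true value of the mixture *equals* this certificate. Its reward then inherits the monotonicity of the certificate.

Our contributions are as follows.

- **An exactly monotone learner.** The expected reward of CVM in each round is non-decreasing in every offline count. It also competes with each arm at a rate set by that arm's coverage and the average coverage of a default policy (Theorem 1).
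- **The full trade-off.** For every permitted harm factor $h$, we characterize the achievable worst-case regret over all allocations simultaneously (Theorem 2 and Corollary 1).
- **Limits of existing methods.** Data can raise the regret of any minimax learner from $\sqrt T/K$ to $\widetilde\Omega(\sqrt T)$ (Theorem 3). A rule that abandons clearly inferior arms cannot be monotone (Theorem 4).

| Learner | Harm factor | Worst-case regret |
|---|---|---|
| Hybrid UCB, COPB (large $T$) | at least $K$ | $T/\sqrt{\lambda}$, plus COPB's overhead |
| CVM, uniform default | exactly $1$ | $T/\sqrt{N_{\min}+T/K}$ |
| CVM, any default $p$ | at most $h$ | $T/\sqrt{\min\{\lambda,\min_j(N_j+hTp_j)\}}$ |
| Any learner | at most $h$ | at least the preceding line, for some $p$ |

Table 1: Harm and regret for $T\ge K$, omitting constants and logarithms. Here $N_j$ is the offline count of arm $j$, and $\lambda$ is the water-filling level of Section 2.2.

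**Organization.** Section 2 gives the model, Section 3 the algorithm, and Section 4 the results. Section 5 concludes. Related work and all proofs are in Section 6.

## 2 Problem Setup

### 2.1 Notation

Let $(x)_+=\max\{x,0\}$ and $[K]=\{1,\dots,K\}$, and let $e_j$ be the $j$-th unit vector. Inequalities between vectors are coordinatewise. The symbol $\lesssim$ hides universal constants, and a tilde hides logarithmic factors.

### 2.2 Offline-to-Online Bandits

An instance $\nu$ consists of $K\ge2$ reward distributions on $[0,1]$. We write $\mu_j$ for the means, $i^\star$ for an optimal arm, $\mu^\star$ for its mean, and $\Delta_j=\mu^\star-\mu_j$.

A *design* is a vector $N$ of nonnegative integers, with $|N|=\sum_jN_j$ and $N_{\min}=\min_jN_j$. The learner receives $N_j$ independent samples of each arm $j$ and then plays $a_1,\dots,a_T$ with bandit feedback. Offline and online rewards have the same law. Let $T_j(t)$ count the online pulls of arm $j$ before round $t$, and put

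$$v_t(\nu,N)=\mathbb E[\mu_{a_t}],\qquad R_T(\nu,N)=\sum_{t=1}^T\big(\mu^\star-v_t(\nu,N)\big).$$

The expectation covers the offline data, the online rewards and the learner's randomization.

**Definition.** A learner has *harm factor at most* $h\ge1$ if

$$R_T(\nu,N')\le h\,R_T(\nu,N)\qquad\text{for all }\nu\text{ and all }N\le N'.$$

It is *monotone* if this holds with $h=1$.

The water-filling level $\lambda(N)$ solves $\sum_j(\lambda-N_j)_+=T$. Without a constraint on harm, the minimax regret is $T/\sqrt{1+\lambda(N)}$ up to logarithms (see Cheung & Lyu, 2024; Sentenac et al., 2025). For a distribution $p$ on the arms, define

$$\lambda_{p,h}(N)=\min\Big\{\lambda(N),\ \min_j\,(N_j+hTp_j)\Big\}.$$

## 3 Certified-Value Matching

CVM gives each arm $j$ a share $w_j$ of the probability in every round. It maintains a certificate $\ell$, the largest lower confidence bound available. Once arm $j$ is certified to be worse than $\ell$, it is *retired*, and its share goes to a mixture whose true value is $\ell$.

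The algorithm reads its data according to a deterministic schedule. This prevents the random online counts from disturbing comparisons between designs.

**Algorithm 1: Certified-Value Matching**

**Require:** an integer $\Lambda\ge\max\{16,K,T\}$, a default distribution $p$ with all $p_j\ge1/\Lambda$, and $h\ge1$. None of these depends on $N$.

1. Set $L=22\log\Lambda$, $\operatorname{rad}(n)=\sqrt{L/n}$ and $\epsilon=1/\Lambda$. Keep at most $\Lambda^2$ offline samples per arm, and let $N$ denote the retained counts.
2. Replace every reward $x$, offline or online, by a Bernoulli$(x)$ bit. Deal the bits of each arm cyclically into three streams $X,Y,Z$, offline bits first. Write $\bar X_j(n)$ for the mean of the first $n$ entries of arm $j$'s $X$ stream, and likewise for $Y$ and $Z$.
3. If $h<8$, set $u=w=p$. Otherwise set
$$u_j=\tfrac12\min\Big\{\frac{(\lambda(N)-N_j)_+}{T},\ \frac{hp_j}{4}\Big\},\qquad w=u+\Big(1-\sum_ju_j\Big)p .$$

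**For** $t=1,\dots,T$:

4. *Counts.* The scheduled and usable counts are
$$n_j(t)=\Big\lfloor\tfrac13\big(N_j+\tfrac{t-1}{2}u_j-L\big)_+\Big\rfloor,\qquad \hat n_j(t)=\min\Big\{n_j(t),\Big\lfloor\tfrac{N_j+T_j(t)}3\Big\rfloor\Big\}.$$
5. *Certificate.* Let $\ell=\max\{\bar X_i(n)-8\operatorname{rad}(n): i\in[K],\,1\le n\le\hat n_i(t)\}$, with $\max\emptyset=-\infty$. Let $(i,n)$ be the lexicographically first maximizer, and call $i$ the leader.
6. *Retirement.* Arm $j$ is retired if $\bar X_j(n')+8\operatorname{rad}(n')\le\ell$ for some $1\le n'\le\hat n_j(t)$. Its *witness* is the smallest such $n'$.
7. *Proposal.* If all arms other than the leader are retired, set $Q_t=e_i$. Otherwise, with $\theta_j$ from (1), set
$$Q_t=w+\sum_{j\text{ retired}}w_j\theta_j(e_i-e_j).$$
8. *Play.* Draw $a_t\sim P_t$. If $h\ge8$, use $P_t=(1-\epsilon)Q_t+\epsilon w$. If $h<8$, use (2).

**The matching weight.** The desired weight on the leader is $(\ell-\mu_j)/(\mu_i-\mu_j)$. To estimate this ratio with negligible bias, we use a hitting time. For a retired arm $j$ with witness $n'$, put

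$$A=\bar X_i(n)-\ell,\qquad B=\ell-\bar X_j(n'),\qquad \theta_0=\frac B{A+B},\qquad \rho=\ell-\theta_0\bar Y_i(n)-(1-\theta_0)\bar Y_j(n').$$

Let $k=\min\{n,n'\}$, $b=\lceil k(A+B)/2\rceil$ and $W_s=\sum_{m\le s}(Z_{i,m}-Z_{j,m})$. Let $\tau$ be the first $s\le k$ with $W_s=b$, or $k$ if there is none. Then

$$\theta_j=\operatorname{clip}_{[0,1]}\big(\theta_0+\rho\tau/b\big).\tag{1}$$

**The exact correction.** Confidence intervals occasionally fail, and near a tie even a rare failure can break monotonicity. Two small terms remove this effect when $h<8$.

Let $d=|N|+t-1$ be the number of bits seen before round $t$, and let $M_t$ be their sum. Define $q_t(s)=\mathbb E[Q_t\mid M_t=s]$, computed when the algorithm is run on fair coins. This depends only on the rules for earlier rounds and on $Q_t$.

Let $S=\{j:N_j\ge1\}$ if $t=1$, and $S=[K]$ if $t\ge2$. Write $y_j$ for the first offline bit of arm $j$ and $r_1$ for the first online bit. Set

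$$H_1=\sum_{j<j';\ j,j'\in S}p_jp_{j'}(y_j-y_{j'})(e_j-e_{j'}),\qquad H_t=\frac{p_{a_1}\,r_1}{P_1(a_1)}(e_{a_1}-p)\quad(t\ge2),$$

and

$$P_t=p+(1-\epsilon)\big(Q_t-q_t(M_t)\big)+\Lambda^{-7}d\,H_t .\tag{2}$$

Subtracting $q_t$ makes the effect of failures quadratic in the spread of the means. The last term supplies a larger quadratic gain for each additional observation.

**Remark 1 (Computation).** Every step takes polynomial time except the evaluation of $q_t$, a finite sum for which we claim no efficient method. Playing $(1-\epsilon)Q_t+\epsilon p$ instead is monotone up to an additive $8\Lambda^{-21}$ per round, by Lemmas 2 and 4.

**Remark 2 (Unknown horizon).** One may restart the $h=1$ algorithm on a doubling schedule, reusing the offline data in each epoch. Monotonicity in $N$ then holds in every round, and the regret bounds add over epochs.

## 4 Regret Analysis

We state the guarantees here and prove them in Sections 6.2–6.7. Throughout, $J=33\sqrt L=O(\sqrt{\log\Lambda})$.

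**Theorem 1 (Offline data never hurt).** *Run CVM with $h=1$. For every instance, all $N\le N'$ and all $t\le t'\le T$,*

$$\boxed{v_t(\nu,N)\le v_{t'}(\nu,N').}$$

*Let $\sigma_j(t)=\min\big\{1,\ J/\sqrt{1+\min\{N_j,\Lambda^2\}+tp_j}\big\}$. For every arm $i$ and every $t\le T$,*

$$\boxed{\mu_i-v_t(\nu,N)\le\sigma_i(t)+\sum_jp_j\sigma_j(t).}$$

*If $\Delta_j>\sigma_j(t)+\sigma_{i^\star}(t)$ for all $j\ne i^\star$, then $\mu^\star-v_t(\nu,N)\le2/\Lambda$.*

**Theorem 2 (The trade-off between harm and regret).** *Let $h\ge1$.*

*(a) For every learner with harm factor at most $h$, there is a distribution $p$ such that, for all designs $N$,*

$$\boxed{\sup_\nu R_T(\nu,N)\ge\frac{T}{20\sqrt{1+\lambda_{p,h}(N)}}.}$$

*(b) For every distribution $p$ and integer $\Lambda\ge\max\{16,2K,T\}$, CVM with default $(p+\mathrm{uniform})/2$ has harm factor at most $h$ and satisfies, for all designs $N$,*

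$$\boxed{\sup_\nu R_T(\nu,N)\lesssim\frac{JT}{\sqrt{1+\lambda_{p,h}(N)}}+\frac{JT}{\Lambda}.}$$

The last term is absorbed whenever $N_{\min}\le\Lambda^2$, because $\lambda(N)\le N_{\min}+T$. We may take $\Lambda$ to be any polynomial in $KT$ at only a logarithmic cost.

Define the *price* of a learner as the largest ratio of its worst-case regret to $T/\sqrt{1+\lambda(N)}$, over designs with $N_{\min}\le\Lambda^2$.

**Corollary 1 (The price of monotonicity).** *Let $1\le h\le K\le T$. The smallest price among learners with harm factor at most $h$ lies between $\frac1{30}\sqrt{K/h}$ and $O(J\sqrt{K/h})$. There is also a monotone learner whose price over designs with $N_1\le\dots\le N_K$ is $O(J\sqrt{\log K})$.*

**Theorem 3 (Minimax learners are hurt by data).** *Let $N^{(j)}$ give no samples to arm $j$ and $T$ samples to every other arm. Suppose that $R_T(\nu,N^{(j)})\le\kappa\sqrt T$ for all $j$ and all Bernoulli instances with means in $[1/4,3/4]$, where $T\ge800\kappa^2$. Then for some $j$ and some such instance,*

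$$\boxed{R_T(\nu,0)\le\frac{\sqrt T}{K}\qquad\text{and}\qquad R_T(\nu,N^{(j)})\ge\frac{\sqrt T}{12800\,\kappa^2}.}$$

**Theorem 4 (Inferior arms must be played).** *Let $K\ge3$, and suppose that $v_1(\nu,N)$ is non-decreasing in $N$ for every $\nu$. For each $n\ge1$ there are a Bernoulli instance, a design and a set $I$ of arms with the following properties. The optimal arm and every arm of $I$ have $n$ offline samples, every arm of $I$ has gap $1/6$, and*

$$\boxed{\mathbb P(a_1\in I)\ge\frac1{104\sqrt n}.}$$

**Overall intuition.** Suppose that all arms are tied and that offline data lead the learner to play arm $j$ more often. The same data then hurt on the nearby instance in which $j$ is slightly worse. A monotone learner must therefore allocate its pulls at a tie in the same way for every design, and this allocation is the vector $p$ of Theorem 2(a). A minimax learner, in contrast, directs its pulls to the arms that the data miss. Theorem 2(b) shows that this is the only obstruction for worst-case regret.

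**Role of $h$.** A harm factor $h$ allows an arm's share of exploration to grow by a factor $h$ in response to the design. Allowing a constant amount of harm thus saves only a constant in the price. Recovering the minimax rate on all designs requires $h=\widetilde\Omega(K)$.

**Benefit of offline data.** Take $p$ uniform and suppose that the optimal arm is unique, with smallest positive gap $\Delta_{\min}$. Summing Theorem 1 gives $R_T\le8J^2K/\Delta_{\min}+2$. If the offline data already satisfy the last condition of that theorem at $t=1$, then $R_T\le2$.

Monotonicity also covers data drawn from an unknown nonadaptive logging policy, since each new record raises one coordinate of $N$.

**Comparison with Anonymous (2026).** For fixed conservativeness and large $T$, the gap-independent bound of COPB meets the hypothesis of Theorem 3 with logarithmic $\kappa$. So does that of hybrid UCB. Both therefore have harm factor $\widetilde\Omega(K)$, and the harm is nearly as large as the minimax regret of the design.

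Theorem 4 applies more broadly. Greedy selection, LCB, UCB, Thompson sampling and COPB play $I$ with probability exponentially small in $n$. None is monotone in the first round, however it treats unobserved arms. The theorem also explains why CVM leaves slack of order $J/\sqrt n$ between the leader and the certificate.

**Relation to pessimism.** LCB competes with arm $i$ at rate $\widetilde O(1/\sqrt{N_i})$, without the term $\sum_jp_j\sigma_j$ of Theorem 1. That term cannot be removed.

Consider any learner that is monotone in the first round, and let $p$ be its first-round distribution without data. Let $U\ne[K]$ be the set of unobserved arms, and take Bernoulli means $0$ on $U$ and $1/2$ elsewhere. The first action has the same law as on fair coins, which is $p$ by (9) below. Its regret is therefore $p(U)/2$, however well the other arms are covered.

## 5 Conclusion

Offline data can be guaranteed never to hurt a bandit learner, on any instance or in any round. The guarantee requires the learner to fix its exploration at ties before seeing which arms the data cover. This costs a factor $\widetilde\Theta(\sqrt K)$ on the worst design, and $\widetilde\Theta(\sqrt{K/h})$ when harm by a factor $h$ is tolerated. Our results assume bounded rewards and nonadaptive offline sampling. Removing the logarithms and treating adaptive logging remain open.

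## References

Anonymous. To explore or to exploit: Conservative optimism with pessimistic baseline for offline-to-online learning. Under review at ICLR 2027, 2026.

T. Börgers, A. Morales, and R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.

O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. *COLT*, 2022.

K. Chandak, T. Kitamura, and X. Tan. Offline-to-online learning in linear bandits. arXiv:2606.04305, 2026a.

K. Chandak, V. Tkachuk, X. Tan, and C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026b.

W. C. Cheung and L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. *ICML*, 2024.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 1945.

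K. Lam and W. K. Chiu. On the probability of correctly selecting the best of several normal populations. *Biometrika*, 1976.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, 2005.

Z. Mhammedi. Risk-monotonicity in statistical learning. *NeurIPS*, 2021.

F. Sentenac, I. Lee, and C. Szepesvári. Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259, 2025.

P. Shivaswamy and T. Joachims. Multi-armed bandit problems with history. *AISTATS*, 2012.

T. Viering, A. Mey, and M. Loog. Open problem: Monotonicity of learning. *COLT*, 2019.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. *ICML*, 2016.

C. Xiao, Y. Wu, T. Lattimore, B. Dai, J. Mei, L. Li, C. Szepesvári, and D. Schuurmans. On the optimality of batch policy optimization algorithms. *ICML*, 2021.

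## 6 Appendix

### 6.1 Related Work

**Offline-to-online bandits.** The budget method of Wu et al. (2016) underlies OTO and COPB, and Chandak et al. (2026a;b) study linear bandits. These works bound the regret for a given design, whereas we compare the actual regrets of one learner across designs. Cheung & Lyu (2024) prove an impossibility result for *biased* offline data; our lower bounds need no bias. Lattimore (2015) characterizes the cost of favoring particular arms, and our lower bounds use similar changes of measure.

**Monotone learning.** Lam & Chiu (1976) observed that enlarging one sample can make the empirical best less likely to be correct. Viering et al. (2019) asked when learning curves are monotone, and Mhammedi (2021) and Bousquet et al. (2022) gave positive answers for a single i.i.d. sample. From the latter we take the idea of degrading a learner slightly so that a steady gain pays for rare mistakes. We know of no earlier characterization of bandit regret under monotonicity in the arm-wise counts.

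**Classical ingredients.** Retirement is a form of successive elimination (Even-Dar et al., 2006). The hitting time in (1) is inverse sampling (Haldane, 1945). Conditioning on $M_t$ follows the construction of similar tests (Lehmann & Romano, 2005). The term $H_t$ is an absolutely expedient update (Börgers et al., 2004).

### 6.2 Preliminaries

Truncation at $\Lambda^2$ preserves the order of designs, and the conversion to bits preserves means. In analyzing CVM we may therefore assume $N_j\le\Lambda^2$ and Bernoulli rewards.

We draw an infinite sequence of bits for each arm in advance and reveal its entries in order. The same table is used for every design, and its three streams are independent.

Put $\delta=\Lambda^{-21}$. Let $\mathcal E_X$ be the event that $|\bar X_j(n)-\mu_j|\le\operatorname{rad}(n)$ for all $j$ and all $n\le\Lambda^2$. Define $\mathcal E_Y$ and $\mathcal E_Z$ likewise. By Hoeffding's inequality, each fails with probability at most $2K\Lambda^2e^{-2L}\le2\Lambda^{-41}\le\delta$.

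All scheduled counts are at most $\Lambda^2$. On $\mathcal E_X$, every maximizer $(i,n)$ in Step 5 and every retired arm $j$ therefore satisfy

$$\mu_i\ge\ell+7\operatorname{rad}(n),\qquad\mu_j\le\ell-7\operatorname{rad}(n').\tag{3}$$

Let $D_S=\max_{j,j'\in S}(\mu_j-\mu_{j'})$, with $D_\emptyset=0$, and let $D=D_{[K]}$. The leader and the retired arms have data, so they belong to $S$. Since $\operatorname{rad}(\Lambda^2)>1/\Lambda$, (3) gives

$$D_S\le1/\Lambda\quad\Longrightarrow\quad\text{no arm is retired on }\mathcal E_X.\tag{4}$$

**Lemma 1.** *In both versions of Step 8, $P_t$ is a distribution with $P_t\ge(1-\epsilon)Q_t+\epsilon w/2$. When $h<8$, we also have $\|q_t(s)-p\|_1\le4\Lambda^{-18}$ for all $s$, and $\mathbb E[Q_t-q_t(M_t)]=0$ whenever all means are equal.*

*Proof.* The case $h\ge8$ is immediate. For $h<8$ we use induction on $t$. Note that $d+1\le2\Lambda^3$.

Suppose that all means equal $m$. The probability of a history is $m^{M_t}(1-m)^{d-M_t}$ times a product of action probabilities that does not involve $m$. Hence the law of the history given $M_t$ does not depend on $m$, and $\mathbb E[Q_t\mid M_t]=q_t(M_t)$. This proves the last claim.

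Now take $m=s/d$; the case $d=0$ is trivial. Then $M_t$ is binomial with mode $s$, so $\mathbb P(M_t=s)\ge1/(d+1)$. By (4), $\mathbb P(Q_t\ne p)\le\delta$. Therefore

$$\|q_t(s)-p\|_1\le2(d+1)\delta\le4\Lambda^{-18}.$$

We have $\|H_1\|_\infty\le1$. For $t\ge2$, the bound $P_1\ge\epsilon p/2$ gives $\|H_t\|_\infty\le2\Lambda$. Thus $P_t-(1-\epsilon)Q_t-\epsilon p$ has coordinate sum zero, and its $j$-th coordinate has absolute value at most

$$4\Lambda^{-18}+4\Lambda^{-3}\le\tfrac12\Lambda^{-2}\le\epsilon p_j/2.\qquad\square$$

### 6.3 The Value of the Proposal

The *ideal procedure* runs Steps 5–7 on the table with $n_j(t)$ in place of $\hat n_j(t)$. Its proposal $Q_t^\circ$ does not depend on past actions, and (3) and (4) hold for it too.

On $\mathcal E_X$, use the ideal procedure to define

$$g_j(N,t)=\begin{cases}\Delta_j&\text{if all arms other than the leader are retired},\\ \ell-\mu_j&\text{otherwise, if }j\text{ is retired},\\0&\text{otherwise.}\end{cases}$$

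Off $\mathcal E_X$, set $g_j=0$. Let $G=\sum_jw_jg_j$. Let $\omega_j=\min\{1,9\operatorname{rad}(n_j(t))\}$, where $\operatorname{rad}(0)=\infty$.

**Lemma 2.** *For every table, $g_j(N,t)$ lies in $[0,\Delta_j]$ and is non-decreasing in $(N,t)$. On $\mathcal E_X$, all arms $a,j$ satisfy $\mu_a-\mu_j-g_j\le\omega_a+\omega_j$, and arm $j$ is retired if $\Delta_j>\omega_{i^\star}+\omega_j$. Moreover,*

$$\omega_j\le32\sqrt{L/(1+N_j+tu_j)}.\tag{5}$$

*Proof.* The scheduled counts are non-decreasing in $(N,t)$. This is clear when $u=p$. Otherwise, with $c=(t-1)/(4T)\in[0,1]$,

$$N_j+\tfrac{t-1}2u_j=\min\Big\{\max\{N_j,\,(1-c)N_j+c\lambda(N)\},\ N_j+\tfrac{(t-1)hp_j}{16}\Big\},$$

and $\lambda(N)$ is non-decreasing in $N$.

Consequently $\ell$ and the retired set are non-decreasing in $(N,t)$. By (3), a retired arm has $\mu_j<\ell<\mu^\star$, and neither the leader nor an optimal arm is retired. If $K-1$ arms are retired, the leader is therefore optimal, and this remains true at every larger $(N,t)$. The first claim follows.

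The inequality for $a,j$ is trivial if $\omega_a=1$ or $\omega_j=1$. Otherwise $\ell\ge\mu_a-\omega_a$, and there are two cases.

- If $j$ is retired, then $\mu_j+g_j\ge\ell\ge\mu_a-\omega_a$.
- If $j$ is not retired, then $\ell<\mu_j+\omega_j$, so $\mu_a-\mu_j\le\omega_a+\omega_j$.

The second case with $a=i^\star$ also proves the retirement claim.

For (5), put $x=1+N_j+tu_j$. The bound is trivial if $x<8L$. Otherwise $n_j(t)\ge(x/2-L-4)/3\ge x/12$, and $9\sqrt{12}<32$. $\square$

**Lemma 3 (Value matching).** *Condition on $X$ streams that satisfy $\mathcal E_X$. For each arm $j$ retired by the ideal procedure,*

$$\big|\mathbb E[\theta_j\mu_i+(1-\theta_j)\mu_j\mid X]-\ell\big|\le\delta D.$$

*Proof.* All expectations in this proof are conditional on $X$. The remaining random quantities $\rho$ and $\tau$ depend on $Y$ and $Z$ respectively, so they are independent. Write $\Gamma=\mu_i-\mu_j$ and $\tilde\theta=\theta_0+\rho\tau/b$. By construction, $A=8\operatorname{rad}(n)$ and $B\ge8\operatorname{rad}(n')$.

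Wald's identity for the bounded stopping time $\tau$ gives $\Gamma\,\mathbb E\tau=\mathbb EW_\tau$. Also $\mathbb E\rho=\ell-\mu_j-\theta_0\Gamma$, which lies in $[-\Gamma,\Gamma]$ by (3). Therefore

$$\mu_j+\Gamma\,\mathbb E\tilde\theta-\ell=(\mathbb E\rho)\,\big(\mathbb EW_\tau/b-1\big).$$

We have $\Gamma\ge\frac78(A+B)$ and $\operatorname{rad}(k)\le\frac18(A+B)$. On $\mathcal E_Z$ it follows that

$$W_k\ge k\big(\Gamma-2\operatorname{rad}(k)\big)\ge k(A+B)/2.$$

The walk is integer-valued with steps at most one, so it hits $b$, and $W_\tau=b$. In all cases $|W_\tau/b-1|\le k+1$. The bias before clipping is thus at most $\Gamma(k+1)\mathbb P(\mathcal E_Z^c)$.

It remains to control clipping. Since $\ell=\theta_0\bar X_i(n)+(1-\theta_0)\bar X_j(n')$, on $\mathcal E_Y$ we have

$$|\rho|\le\frac{\theta_0A+(1-\theta_0)B}{4}=\frac{AB}{2(A+B)}.$$

Together with $\tau/b\le2/(A+B)$, this gives $|\tilde\theta-\theta_0|\le\theta_0(1-\theta_0)$. So no clipping occurs on $\mathcal E_Y$. Off that event, $|\theta_j-\tilde\theta|\le|\rho|\tau/b\le k$.

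The total error is at most $\Gamma(2k+1)\cdot2\Lambda^{-41}\le\delta D$. $\square$

**Lemma 4.** *For every $t\le T$, $\ \big|\langle\mathbb EQ_t-w,\mu\rangle-\mathbb EG\big|\le4\delta D$.*

*Proof.* For each arm $j$, the process

$$\exp\Big(\sum_{s<t}\big[(1-e^{-1})P_s(j)-\mathbf 1\{a_s=j\}\big]\Big)$$

is a nonnegative supermartingale. By its maximal inequality and a union bound, with probability at least $1-Ke^{-L}\ge1-\delta$,

$$T_j(t)\ge(1-e^{-1})\sum_{s<t}P_s(j)-L\qquad\text{for all }j,t.\tag{6}$$

Assume $\mathcal E_X$ and (6). We show by induction that the actual and ideal procedures agree in every round. Suppose they agree before round $t$.

- If $j$ was not retired before $t$, then $P_s(j)\ge(1-\epsilon)w_j$ for all $s<t$. By (6), $T_j(t)\ge(t-1)u_j/2-L$, so $\hat n_j(t)=n_j(t)$.
- If $j$ was first retired in round $s<t$, then $\hat n_j(t)\ge\hat n_j(s)=n_j(s)$.

By (3), every ideal maximizer in round $t$ belongs to an arm of the first kind. The two procedures therefore find the same $\ell$ and the same $(i,n)$. Arms of the first kind are then treated identically. An arm of the second kind has ideal witness at most $n_j(s)$, because $\ell$ has not decreased, so this witness is usable. The retired sets and witnesses agree, and $Q_t=Q_t^\circ$.

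Any two distributions on the arms differ in value by at most $D$. Replacing $Q_t$ by $Q_t^\circ$ therefore costs at most $2\delta D$, and discarding $\mathcal E_X^c$ costs at most $\delta D$. On $\mathcal E_X$, Lemma 3 shows that $\mathbb E[\langle Q_t^\circ-w,\mu\rangle\mid X]$ is within $\delta D$ of $G$. $\square$

### 6.4 Proof of Theorem 1

Here $u=w=p$. Define

$$f(\mu)=\mathbb E_\mu[Q_t-q_t(M_t)],\qquad V_S=\sum_{j<j';\ j,j'\in S}p_jp_{j'}(\mu_j-\mu_{j'})^2\ \ge\ \Lambda^{-2}D_S^2 .$$

We have $\mathbb E\langle H_t,\mu\rangle=V_S$. This is immediate for $t=1$. For $t\ge2$, both sides equal $\sum_jp_j\mu_j(\mu_j-\langle p,\mu\rangle)$. By (2),

$$v_t(\nu,N)=\langle p,\mu\rangle+(1-\epsilon)\langle f(\mu),\mu\rangle+\Lambda^{-7}d\,V_S .$$

**Step 1: the error is quadratic.** We claim that

$$\big|\langle f(\mu),\mu\rangle-\mathbb EG\big|\le\tfrac12\Lambda^{-9}D_S^2.\tag{7}$$

If $D_S>1/\Lambda$, Lemmas 1 and 4 bound the left side by $5\Lambda^{-18}\le5\Lambda^{-16}D_S^2$, which suffices.

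Suppose instead that $D_S\le1/\Lambda$, so that $G=0$ by (4). The vector $f(\mu)$ is supported on $S$ and has coordinate sum zero. Summing over histories shows that it is a polynomial of degree at most $d$ in $(\mu_j)_{j\in S}$. If $D_S=0$, then (7) is immediate.

Otherwise, let $m_0=\min_{j\in S}\mu_j$. Put $\xi_j=(\mu_j-m_0)/D_S$ on $S$ and $\xi_j=0$ elsewhere. Consider the path

$$\mu(z)=(1-z)\frac{m_0}{1-D_S}\mathbf 1+z\,\xi,\qquad0\le z\le1/\Lambda.$$

It lies in $[0,1]^K$, because $m_0+D_S\le1$. Its spread on $S$ is $z$, and it agrees with $\mu$ on $S$ at $z=D_S$.

The function $\phi(z)=\langle f(\mu(z)),\xi\rangle$ is a polynomial of degree at most $d$. Lemma 1 gives $\phi(0)=0$. By (4) and Lemma 1, $|\phi|\le2\delta+4\Lambda^{-18}\le5\Lambda^{-18}$ on $[0,1/\Lambda]$.

Markov's polynomial inequality states that a polynomial of degree at most $d$, bounded in absolute value by $C$ on an interval of length $a$, has derivative bounded by $2d^2C/a$ there. As $d\le2\Lambda^3$, we get $|\phi'|\le40\Lambda^{-11}$. Hence

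$$|\langle f(\mu),\mu\rangle|=D_S\,|\phi(D_S)|\le40\Lambda^{-11}D_S^2,$$

which proves (7) because $\Lambda\ge16$.

**Step 2: monotonicity.** Let $(N,t)\le(N',t')$ be distinct, and use primes for quantities at $(N',t')$. Then $S\subseteq S'$ and $d'\ge d+1$, so $d'V_{S'}-dV_S\ge V_{S'}$. Lemma 2 gives $G'\ge G$. Applying (7) at both points,

$$v_{t'}(\nu,N')-v_t(\nu,N)\ge-\Lambda^{-9}D_{S'}^2+\Lambda^{-7}V_{S'}\ge0.$$

**Step 3: regret.** By (7), $v_t\ge\langle w,\mu\rangle+\mathbb EG-\epsilon-\Lambda^{-9}$. By Lemma 4, the same inequality holds for the version with $h\ge8$. In both versions, Lemma 2 and $\mathbb P(\mathcal E_X^c)\le\delta$ give, for every arm $i$,

$$\mu_i-v_t\le\omega_i+\sum_jw_j\omega_j+2/\Lambda.\tag{8}$$

For $h=1$, (5) gives $\omega_j\le\sigma_j(t)$. If $\sigma_i(t)=1$, the second claim of the theorem is trivial. Otherwise, $1+N_i+tp_i\le4\Lambda^2$ and $\sqrt L\ge4$ imply $\omega_i+2/\Lambda\le\sigma_i(t)$, and the claim follows from (8).

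Under the last hypothesis of the theorem, Lemma 2 shows that all suboptimal arms are retired on $\mathcal E_X$. On that event $G=\mu^\star-\langle p,\mu\rangle$. Therefore $\mu^\star-v_t\le\delta+\epsilon+\Lambda^{-9}\le2/\Lambda$. $\square$

### 6.5 Proofs of Theorem 2 and Corollary 1

**Part (a).** Let $\nu_0$ consist of fair coins. Let $\nu_j^{\pm\eta}$ change the mean of arm $j$ to $1/2\pm\eta$. Write $T_j=T_j(T+1)$, and define

$$\pi_j(N)=\mathbb E_{\nu_0,N}[T_j]/T,\qquad p=\pi(0).$$

The regret on $\nu_j^{-\eta}$ is $\eta\,\mathbb E[T_j]$, and this expectation is continuous in $\eta$. Divide $R_T(\nu_j^{-\eta},N)\le hR_T(\nu_j^{-\eta},0)$ by $\eta T$ and let $\eta\downarrow0$. This gives

$$\pi(N)\le hp\quad\text{for every }N.\tag{9}$$

In particular, $\pi(N)=p$ when $h=1$.

For $\eta\le1/4$ we have $\mathrm{kl}(\frac12,\frac12\pm\eta)\le3\eta^2$. The chain rule for relative entropy (Lattimore & Szepesvári, 2020, Chapter 15), including the offline samples, gives

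$$\mathrm{KL}\big(\mathbb P_{\nu_0,N}\,\|\,\mathbb P_{\nu_j^{\pm\eta},N}\big)\le3\eta^2\big(N_j+T\pi_j(N)\big).\tag{10}$$

Choose $\eta=1/\big(5\sqrt{1+N_j+T\pi_j(N)}\big)$. By Pinsker's inequality, both laws are within total variation $1/4$ of the law under $\nu_0$. The two regrets sum to $\eta(T-\mathbb E_+T_j+\mathbb E_-T_j)\ge\eta T/2$. Thus every learner satisfies, for every $j$,

$$\max_\pm R_T(\nu_j^{\pm\eta},N)\ge\frac T{20\sqrt{1+N_j+T\pi_j(N)}}.\tag{11}$$

Some arm has $N_j+T\pi_j(N)\le\lambda(N)$. Otherwise, summing $T\pi_j(N)>\lambda(N)-N_j$ over the arms with $N_j<\lambda(N)$ would give a total larger than $T$. Together with (9), this yields $\min_j(N_j+T\pi_j(N))\le\lambda_{p,h}(N)$. Now apply (11).

**Part (b).** Mixing $p$ with the uniform distribution lowers $\lambda_{p,h}$ by at most a factor two. We may therefore write $p$ for the mixture, which has $p_j\ge1/\Lambda$.

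For $h<8$, the harm bound follows from Theorem 1. For $h\ge8$, Step 3 of the algorithm gives $p_j/2\le w_j(N)\le(1+h/8)p_j$. By Lemma 4, the regret in round $t$ is within $4\delta D$ of

$$C_t(N)=\sum_jw_j(N)\big(\Delta_j-(1-\epsilon)\,\mathbb Eg_j(N,t)\big)\ \ge\ \epsilon\sum_jw_j(N)\Delta_j\ \ge\ \frac D{2\Lambda^2}.$$

It therefore lies between $\frac23C_t(N)$ and $\frac43C_t(N)$. By Lemma 2, each bracket is nonnegative and non-increasing in $N$. So $C_t(N')\le(2+h/4)\,C_t(N)$ whenever $N\le N'$. The harm factor is at most $2(2+h/4)\le h$.

For the regret bound, both versions satisfy $N_j+Tu_j\ge\lambda_{p,h}(N)/8$ for every $j$. By (5) and (8), the regret in round $t$ is

$$\lesssim\sqrt{\frac Tt}\cdot\frac{J}{\sqrt{1+\lambda_{p,h}(N)}}+\frac1\Lambda .$$

Summing over $t$ proves the bound for the retained counts. Truncating the counts at $\Lambda^2$ leaves $\min\{\lambda_{p,h},\Lambda^2\}$ unchanged, so passing to the original design adds at most $O(JT/\Lambda)$. $\square$

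**Proof of Corollary 1.** For the lower bound, take $p$ from part (a), choose $j$ with $p_j\le1/K$, and use the design $N^{(j)}$ of Theorem 3. Then $\lambda=T$ and $1+\lambda_{p,h}\le2hT/K$. The price is at least $\frac1{20}\sqrt{K/(2h)}$.

For the upper bound, take $p$ uniform. Then $\lambda\le N_{\min}+T\le(K/h)(N_{\min}+hT/K)$, so $\lambda\le(K/h)\lambda_{p,h}$.

For ordered designs, take $p_k\propto1/k$. For each $k$, the definition of $\lambda$ gives $k(\lambda-N_k)\le T$. Hence

$$\lambda\le N_k+T/k\le(1+\log K)(N_k+Tp_k),$$

and part (b) with $h=1$ applies. $\square$

### 6.6 Proof of Theorem 3

Choose $j$ with $\pi_j(0)\le1/K$. The hypothesis and (11) give $1+T\pi_j(N^{(j)})\ge T/(400\kappa^2)$. Since $T\ge800\kappa^2$, it follows that $\pi_j(N^{(j)})\ge1/(800\kappa^2)$.

Let $\nu=\nu_j^{-\eta}$ with $\eta=1/(4\sqrt T)$. Fix either of the designs $0$ and $N^{(j)}$; neither contains a sample of arm $j$. We use the triangle inequality in $L^2$, the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$, and (10):

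$$\Big|\sqrt{\mathbb E_\nu T_j}-\sqrt{\mathbb E_{\nu_0}T_j}\Big|^2\le\int T_j\big(\sqrt{d\mathbb P_{\nu_0}}-\sqrt{d\mathbb P_\nu}\big)^2\le3\eta^2T\,\mathbb E_{\nu_0}T_j\le\tfrac14\mathbb E_{\nu_0}T_j .$$

Thus $\frac14\mathbb E_{\nu_0}T_j\le\mathbb E_\nu T_j\le\frac94\mathbb E_{\nu_0}T_j$ under both designs. Multiplying by $\eta$ gives

$$R_T(\nu,0)\le\frac{9\sqrt T}{16K},\qquad R_T(\nu,N^{(j)})\ge\frac{\sqrt T}{16\cdot800\,\kappa^2}.\qquad\square$$

### 6.7 Proof of Theorem 4

Let $p$ be the law of $a_1$ without data. Label the arms so that $p_1$ and $p_2$ are its two smallest entries. Put $I=\{3,\dots,K\}$ and $\beta=p(I)\ge1/3$. All arms of $I$ have mean $1/2$ throughout.

Let $N^{\rm all}$ give $n$ samples to every arm. Obtain $N^{\rm a}$ by deleting the samples of arm 2, and $N^{\rm b}$ by deleting those of arm 1. Let $x$ be the law of $a_1$ under $N^{\rm a}$ when $\mu_1=2/3$; it does not depend on $\mu_2$. Let $x'$ be the law under $N^{\rm b}$ when $\mu_2=2/3$.

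*Comparison with no data.* Monotonicity from $0$ to $N^{\rm a}$ at $(\mu_1,\mu_2)=(2/3,0)$ gives

$$\tfrac23x_1+\tfrac12x(I)\ge\tfrac23p_1+\tfrac12\beta.$$

Hence $x_2=1-x_1-x(I)\le1-p_1-\frac34\beta$. Symmetrically, $x_1'\le1-p_2-\frac34\beta$. Adding these,

$$x_2+x'_1\le1-\beta/2\le5/6 .$$

*Comparison with all data.* Set $\eta=1/(26\sqrt n)$. Let $\nu^{\rm a}$ have $(\mu_1,\mu_2)=(\frac23,\frac23-\eta)$, and let $\nu^{\rm b}$ swap these two means. Under $N^{\rm all}$, the relative entropy between the two offline laws is at most $9n\eta^2$, by the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Their total variation distance is therefore at most $1/12$.

The two instances have different optimal arms, and every suboptimal arm has gap at least $\eta$. By monotonicity,

$$\tfrac{11}{12}\eta\le R_1(\nu^{\rm a},N^{\rm all})+R_1(\nu^{\rm b},N^{\rm all})\le R_1(\nu^{\rm a},N^{\rm a})+R_1(\nu^{\rm b},N^{\rm b})\le\tfrac56\eta+\tfrac16\big(x(I)+x'(I)\big).$$

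It follows that $\max\{x(I),x'(I)\}\ge\eta/4=1/(104\sqrt n)$. One of the pairs $(\nu^{\rm a},N^{\rm a})$ and $(\nu^{\rm b},N^{\rm b})$ therefore has the required properties. $\square$
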